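\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newcommand{\Dmin}{\Delta_{\min}}
\newcommand{\Dmax}{\Delta_{\max}}

\title{A Counting Approach to Fission-Fusion $k$-means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fission-Fusion $k$-means improves a local solution of the $k$-means problem by splitting one center, merging two, and rerunning Lloyd's algorithm. The main theorem of Hong, Qian, Chen and Zhang states that it recovers the clusters of a stochastic ball model whose centers are at least $30$ radii apart. Their proof relies on a classification of the local minima of $k$-means. We give a short, self-contained proof that replaces the classification by the pigeonhole principle. The separation, the success probability and the iteration bound are unchanged. The proof covers the idealized step analyzed originally, and also an explicit greedy step that can be computed from the data at every local solution.
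\end{abstract}

\section{Introduction}

The $k$-means problem asks for $k$ centers that minimize the total squared distance from the data to the nearest center. Lloyd's algorithm~\cite{lloyd} is the standard method, but it can stop far from the optimum even when the clusters are well separated. A common remedy is to take a center from a region that has too many, move it to a region that has too few, and restart~\cite{fritzke,ismkhan}.

Hong, Qian, Chen and Zhang~\cite{hong} organized such methods into a framework called Fission-Fusion $k$-means (FFkm), and gave a recovery guarantee under the stochastic ball model. Their argument needs to know that every bad local solution offers a profitable split and a cheap merge. For this it invokes the structure theorem of Qian, Zhang and Chen~\cite{qian}, which classifies all local minima and is the main result of a separate paper. That theorem concerns the population objective, and its hypotheses force a separation of at least $180k^4$ radii. It therefore does not directly apply to a finite sample with a separation of $30$ radii.

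In this paper, we prove the guarantee without classifying anything. In a wrong clustering, some fitted clusters contain no entire true cluster. If there are $m$ of them, they lie inside only $m$ true clusters, so one of them is no heavier than a single true cluster. Deleting its center costs less than the best split gains. The proof consists of two elementary lemmas, and its only outside ingredient is Hoeffding's inequality.

\section{Local Solutions and Associations}\label{sec:local}

Let $\beta^\star_1,\dots,\beta^\star_k\in\mathbb R^d$, with $k\ge2$, be the true centers. In the \emph{stochastic ball model}, each of the independent data points $x_1,\dots,x_n$ picks $s\in[k]$ uniformly and is then drawn uniformly from the ball of radius $r$ around $\beta^\star_s$. The points that pick $s$ form the \emph{true cluster} $C_s$, whose mean we denote by $\widehat\beta_s$. The objective value of a list of centers $\beta$ is
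\[
G_n(\beta):=\frac1n\sum_{t=1}^n\min_j\|x_t-\beta_j\|^2 .
\]

Lloyd's algorithm assigns each point to a nearest center, breaking ties arbitrarily. This partitions the data into fitted clusters, which we call \emph{cells}. It then moves the center of each nonempty cell to the mean of that cell, and repeats until no center moves. Every move strictly decreases $G_n$ and there are finitely many partitions, so the algorithm stops. We call the resulting $k$ centers, together with their cells, a \emph{local solution}. Empty cells are allowed.

Two kinds of association drive the framework of~\cite{hong}. We use them in the following form.
\begin{enumerate}
\item \textbf{One-fit-many:} a cell meets at least two true clusters.
\item \textbf{Many-fit-one:} two nonempty cells lie inside the same true cluster.
\end{enumerate}

\noindent\textbf{Existence of the associations.}
Suppose that the true clusters are nonempty and the cells are not the true clusters. Then a one-fit-many cell exists, because $k$ cells that each meet at most one true cluster can cover all $k$ of them only by coinciding with them. A many-fit-one pair need not exist. For example, take unit balls around $(\pm15,0)$ and the four data points $(\pm15,\pm\frac12)$. The centers $(0,\pm\frac12)$ form a strict local minimum of $G_n$ in which both cells are one-fit-many. Our proof therefore does not assume that such a pair exists.

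\section{From Counting to Recovery}

\subsection{Fission-Fusion $k$-means}

FFkm~\cite[Algorithm~1]{hong} first runs Lloyd's algorithm from $k$ arbitrary centers. It then repeats the following iteration.
\begin{description}
\item[Step 1] Select a cell as a tentative one-fit-many association.
\item[Step 2a] Split its center in two (fission).
\item[Step 2b] Select two centers as a tentative many-fit-one association, and merge them (fusion).
\item[Step 3] Run Lloyd's algorithm from the resulting $k$ centers.
\end{description}
When an iteration fails to decrease $G_n$, FFkm stops and returns the previous local solution.

The framework leaves Steps 1 and 2 to be implemented. We allow either of two implementations in each iteration.

\medskip\noindent\textbf{Oracle step.}
Take any one-fit-many cell and any many-fit-one pair, if both exist. Split the center $z$ of the former into $z$ and a point of its cell farthest from $z$. Merge the two centers of the latter into their midpoint. This is the step analyzed in~\cite[Appendix~A]{hong}, where detection is taken to be correct.

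\medskip\noindent\textbf{Greedy step.}
Find a data point $p$ whose addition as a center decreases $G_n$ the most, and split the center $z$ of its cell into $z$ and $p$. Among the $k+1$ centers, find one whose deletion increases $G_n$ the least, and merge it with its nearest neighbor. This is the Objective Increment rule of~\cite{hong}. Place the merged center at that neighbor or at the midpoint, whichever gives the smaller $G_n$. This step uses only the data and is always available.

\subsection{Theoretical Guarantees}

\begin{theorem}[Main Theorem of~\cite{hong}]\label{thm:main}
Let $\Dmax$ and $\Dmin$ be the largest and smallest distances between two distinct true centers, and assume $\Dmin/r\ge30$. With probability at least $1-2k\exp(-n/(2k^2))$, the following holds for every initialization and every sequence of oracle and greedy steps. FFkm stops within
\[
400\,k\,\frac{\Dmax^2}{\Dmin^2}
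\]
iterations, and the cells of its output are the true clusters. Up to relabeling, the output is $\widehat\beta=(\widehat\beta_1,\dots,\widehat\beta_k)$, which is the unique global minimizer of $G_n$.
\end{theorem}

The statement in~\cite{hong} writes $\beta^\star$ for the output. For a finite sample this must be read as the minimizer of $G_n$, as it is in the proof there: almost surely, no mean of data points equals a true center exactly.

The same estimates give a better iteration bound for greedy steps.

\begin{prop}[Logarithmic Dependence on the Separations]\label{prop:log}
On the event of Theorem~\ref{thm:main}, FFkm with greedy steps stops within $O\big(k+k\log(\Dmax/\Dmin)\big)$ iterations.
\end{prop}

Complete proofs are in Appendices~\ref{app:main} and~\ref{app:log}.

\section{Related Work and Connection}

\subsection{The Original Proof}
We keep the outline of~\cite{hong}, in which Hoeffding's inequality balances the clusters and each iteration decreases a bounded objective by a fixed amount. The farthest-point estimate in Lemma~\ref{lem:fission} is also theirs, and we reprove it with different constants. The new ingredient is Lemma~\ref{lem:fusion}, which replaces the structure theorem of~\cite{qian}. It also removes the need to assume that local solutions are non-degenerate, or to check that they remain so.

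\subsection{Swap Operations}
Inserting the best data point is the rule of fast global $k$-means~\cite{likas}. Removing the least useful center appears in~\cite{fritzke,ismkhan}. Finding a removable center by counting, and rerouting its points through the optimal clusters, goes back to the analysis of local search by Arya et al.~\cite{arya} and Kanungo et al.~\cite{kanungo}. In~\cite{arya}, a center captures an optimal cluster if it serves more than half of it, and one sums over a family of test swaps. We ask instead whether it serves all of the cluster. Together with the fact that centers are means, this lets us examine a single swap.

Exact recovery by local search is known for perturbation-stable instances, using multiple swaps~\cite{cohen,friggstad} or, for $k$-median, single swaps~\cite{agarwal}. The geometric decrease behind Proposition~\ref{prop:log} is a standard device in that literature. None of these results is used below.

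\section{Discussion}

\textbf{Other detection rules.}
The heuristic detectors proposed in~\cite{hong}, such as largest standard deviation and smallest pairwise distance, implement the oracle step whenever they report genuine associations. We do not prove that they always do so, and neither does~\cite{hong}. The greedy step needs no such assumption.

\medskip\noindent\textbf{Splitting by $2$-means.}
The proof in~\cite{hong} treats the one-fit-many cell as a union of true clusters. In that case the oracle step may also split the cell by an optimal $2$-means solution. Indeed, the gain counted in Lemma~\ref{lem:fission} then arises inside the cell, where the optimal pair does at least as well as the old center and the farthest point.

\section{Conclusion}

The recovery guarantee for FFkm follows from counting the cells that contain no entire true cluster. The argument uses only the diameters, separations and sizes of the true clusters, so it holds for any distributions supported on the balls.

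\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Rescale so that $r=1$, and put $N:=n/k$ and $\lambda:=\Dmin/30\ge1$. Hoeffding's inequality~\cite{hoeffding} states that a binomial variable with $n$ trials deviates from its mean by more than $u$ with probability at most $2e^{-2u^2/n}$. Taking $u=N/2$ and a union bound, we get
\begin{equation}\label{eq:size}
N/2\le|C_s|\le3N/2\qquad\text{for all }s\in[k]
\end{equation}
with the stated probability. The rest of the proof is deterministic and assumes~\eqref{eq:size}. Two data points satisfy
\begin{equation}\label{eq:gap}
\|x-x'\|\le2\ \text{ if they share a true cluster},\qquad
\|x-x'\|\ge\Dmin-2\ge28\lambda\ \text{ otherwise}.
\end{equation}

Consider a local solution whose cells are not the true clusters. Let $D(x)$ be the distance from $x$ to its nearest center, and define
\[
g_s:=\sum_{x\in C_s}\big(D(x)^2-4\big),\qquad \Gamma:=\max_s g_s .
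\]
We measure gains and losses in the total cost $nG_n$. A one-fit-many cell exists by Section~\ref{sec:local}, so Lemma~\ref{lem:fission} below gives $\Gamma\ge70\lambda^2N$. By Lemmas~\ref{lem:fission} and~\ref{lem:fusion}, a greedy step has a net gain of at least
\begin{equation}\label{eq:net}
\Gamma-\tfrac47(\Gamma+48N)=\tfrac37(\Gamma-64N)\ge\tfrac{18}{7}\lambda^2N=n\cdot\frac{\Dmin^2}{350k}.
\end{equation}
In an oracle step, the split gains at least $70\lambda^2N$ by Lemma~\ref{lem:fission}. The merge loses at most $4\cdot3N/2=6N$, since the two cells and the midpoint of their means lie in one unit ball. The net gain again exceeds $\frac{18}7\lambda^2N$. Step~3 does not increase the objective, so in both cases the iteration decreases $G_n$ by at least $\Dmin^2/(350k)$.

In a local solution, each point is assigned to a mean of data points. Hence
\begin{equation}\label{eq:upper}
0\le G_n\le(\Dmax+2)^2\le\big(\tfrac{16}{15}\Dmax\big)^2 .
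\end{equation}
Since $350\cdot(16/15)^2<399$, the cells become the true clusters within $399k\Dmax^2/\Dmin^2$ iterations. The centers are then $\widehat\beta$, up to relabeling.

We have shown that every initial list of $k$ centers is led to $\widehat\beta$ by Lloyd moves and FFkm iterations, each of which strictly decreases $G_n$. Therefore $\widehat\beta$ is the unique global minimizer up to relabeling. The next iteration cannot improve on it, so FFkm stops and returns it.
\end{proof}

Both lemmas refer to the local solution and the notation fixed above.

\begin{lemma}[Fission]\label{lem:fission}
Adding any $p\in C_s$ as a center gains at least $g_s$. If $p$ is a point of a one-fit-many cell farthest from the center of that cell, then $g_s\ge70\lambda^2N$.
\end{lemma}

\begin{proof}
Once $p$ is added, each point of $C_s$ costs at most $4$, and no point costs more than before. This proves the first claim. By~\eqref{eq:gap}, a one-fit-many cell has two points at distance at least $28\lambda$, so its farthest point has $D(p)\ge14\lambda$. Since $D$ is $1$-Lipschitz, $D\ge14\lambda-2\ge12\lambda$ on $C_s$. Thus $g_s\ge(144\lambda^2-4)N/2\ge70\lambda^2N$.
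\end{proof}

\begin{lemma}[Fusion]\label{lem:fusion}
Some center can be deleted at a loss of at most $\frac47(\Gamma+48N)$. This remains true after any new center $p$ has been added.
\end{lemma}

\begin{proof}
Call a cell \emph{spare} if it contains no entire true cluster, and let $m$ be the number of spare cells. The other $k-m$ cells contain $k-m$ distinct true clusters, so the spare cells lie in the union of the remaining $m$ true clusters. Also $m\ge1$, since otherwise the cells would be the true clusters. Give each point $x$ the positive weight $D(x)^2+28$. By~\eqref{eq:size}, the cluster $C_s$ weighs $g_s+32|C_s|\le\Gamma+48N$. By the pigeonhole principle, some spare cell $V$ satisfies
\begin{equation}\label{eq:light}
\sum_{x\in V}\big(D(x)^2+28\big)\le\Gamma+48N .
\end{equation}

Delete its center $z$. Only the points of $V$ are affected, so we may assume that $V$ is nonempty, and then $z$ is its mean. Fix $x\in V$. As $V$ is spare, the true cluster of $x$ has a point $y\notin V$. Reassign $x$ to the center $b$ of the cell of $y$. Since $\|y-b\|\le\|y-z\|$ and $\|x-y\|\le2$, the loss at $x$ is
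\begin{align*}
\|x-b\|^2-\|x-z\|^2
&=\|y-b\|^2-\|y-z\|^2+2\langle x-y,\,z-b\rangle\\
&\le4\|z-b\|\le8\|y-z\|\le\frac8{|V|}\sum_{x'\in V}\|y-x'\| .
\end{align*}
By~\eqref{eq:gap}, we have $\|y-x'\|\le2+\|x-x'\|^2/28$. Indeed, if $x'$ is in the true cluster of $x$ and $y$, then $\|y-x'\|\le2$. Otherwise, $\|y-x'\|\le2+\|x-x'\|$ and $\|x-x'\|\ge28$.

Now sum over $x\in V$ and use the variance identity $\sum_{x,x'\in V}\|x-x'\|^2=2|V|\sum_{x\in V}\|x-z\|^2$. The total loss is at most
\[
16|V|+\frac{2}{7|V|}\sum_{x,x'\in V}\|x-x'\|^2=\frac47\sum_{x\in V}\big(D(x)^2+28\big),
\]
and~\eqref{eq:light} gives the first claim. An extra center $p$ caps both the old and the new cost of $x$ at $\|x-p\|^2$, which cannot increase their nonnegative difference.
\end{proof}

\section{Proof of Proposition~\ref{prop:log}}\label{app:log}

\begin{proof}
Keep the notation of Appendix~\ref{app:main}. We have $\Gamma\ge\frac1k\sum_sg_s=N(G_n-4)$. Until the true clusters are found,~\eqref{eq:net} therefore shows that a greedy iteration takes the objective value from $G_n$ to a value $G_n'$ with
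\[
G_n'-68\le\Big(1-\frac3{7k}\Big)(G_n-68).
\]
By~\eqref{eq:upper}, after $\lceil\frac{14}3k\ln(\Dmax/\Dmin)\rceil$ iterations, either the true clusters have been found or $G_n\le68+(\frac{16}{15}\Dmin)^2\le2\Dmin^2$. Every later iteration except the last decreases $G_n$ by at least $\Dmin^2/(350k)$, so at most $700k+1$ iterations remain.
\end{proof}

\end{document}
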